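# Weak noise makes every quantum circuit learnable in diamond distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a noiseless circuit of polynomial size in diamond distance takes exponentially many queries, because a circuit can hide its action on a single input. We show that this obstruction disappears when the gates are slightly noisy. Consider any circuit of $G$ two-qubit gates, of unknown layout and arbitrary depth, with unknown gate noise that has a depolarizing component. If the noise rates lie between $G^{-C}$ and $G^{-1-c}$ for constants $C,c>0$, the resulting channel can be learned to diamond-norm error $\varepsilon$ from $\mathrm{poly}(G,1/\varepsilon)$ queries. Quasi-polynomially many queries suffice up to polylogarithmically many expected faults per run. If the noise can be amplified, polynomially many queries determine the *ideal* circuit whenever a run is fault-free with inverse-polynomial probability. Exponential lower bounds return for very weak and for strong noise. Parallel queries, and hence Choi states, do not achieve polynomial complexity. The main step is a rigidity theorem: the Kraus operators of single faults satisfy quadratic identities that determine the whole channel, and one input state tests all of these identities in operator norm.

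## I. Introduction

We study quantum process tomography of noisy quantum circuits. The learner has black-box access to a channel and must describe it to small error in diamond distance, that is, on every input, including inputs entangled with a reference.

Mele and Bittel [1] showed that a channel of Kraus rank $k$ can be learned with $O(d_{\rm in}d_{\rm out}k/\varepsilon^2)$ queries by measuring copies of its Choi state. At constant accuracy this is optimal, and it equals the number of parameters of the channel. The dependence on $\varepsilon$ has since been settled as well [2–4]. On $n$ qubits all these bounds are exponential.

A circuit of $G$ gates has only $O(G)$ continuous parameters, but here parameter counting fails. Zhao et al. [5] proved that a $G$-gate unitary can be learned on average with $\widetilde O(G)$ queries, whereas diamond distance requires $2^{\Omega(\min\{G,n\})}$. Logarithmic depth already forces exponential cost [6]. The reason is unstructured search: the reflection $\mathbb 1-2|s\rangle\langle s|$ has a small circuit, and learning it means finding $s$.

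These hard instances are built from perfect gates, which no device has. We therefore ask:

> *Can the channel implemented by a noisy circuit be learned in diamond distance with a number of queries polynomial in its number of parameters?*

We show that it can, for every circuit, over a wide range of noise rates.

Fix $G\ge n\ge2$ and $0<15p\le q\le\frac12$, and write $\mathrm{Ad}_K(\rho)=K\rho K^\dagger$. A *noisy gate* applies an arbitrary unitary $g$ to an arbitrary pair of qubits, followed on that pair by

$$
\mathcal N=(1-q)\,\mathrm{id}+p\sum_{P\ne\mathbb 1}\mathrm{Ad}_P+(q-15p)\,\mathcal M .\tag{1}
$$

The sum is over the 15 nontrivial two-qubit Paulis. The channel $\mathcal M$ is arbitrary and unknown, may be non-unital, and may change from gate to gate. Thus $p$ is a floor on the noise and $q$ is a ceiling. Depolarizing noise is the case $q=15p$.

Let $\mathsf C=\mathsf C(n,G,p,q)$ be the set of $n$-qubit channels composed of at most $G$ noisy gates. The quantity $\mu=qG$ bounds the expected number of faults per run.

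**Theorem I.1.** *Given $n,G,p,q$ and $\varepsilon,\delta\in(0,1)$, there is an algorithm that makes $N$ queries to an unknown $\Lambda\in\mathsf C$ and, with probability at least $1-\delta$, outputs $\widehat\Lambda\in\mathsf C$ with $\|\widehat\Lambda-\Lambda\|_\diamond\le\varepsilon$. If $\mu\le G^{-c}$ with $c\in(0,1]$, then*

$$
N\le\Big(\frac{G}{p\varepsilon}\Big)^{O(1/c^2)}\log\frac2\delta .\tag{2}
$$

*For every $\mu$,*

$$
N\le\exp\Big(O\Big(\big(\mu+\log\tfrac1{p\varepsilon}\big)\log^2G\Big)\Big)\log\frac2\delta .\tag{3}
$$

For example, depolarizing noise with $q=G^{-10}$ moves a circuit by only $O(G^{-9})$ in diamond norm. For polynomial-size circuits it nevertheless lowers the worst-case query complexity from exponential to polynomial, even if the circuit was designed to hide information in the presence of this noise.

| Expected faults per run | Queries |
|---|---|
| $\mu=0$ | $2^{\Theta(n)}$ [5] |
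| $n^{-O(1)}\le\mu\le n^{-\Omega(1)}$ | $\mathrm{poly}(n)$ (Theorem I.1) |
| $2^{-\mathrm{polylog}\,n}\le\mu\le\mathrm{polylog}\,n$ | at most $2^{\mathrm{polylog}\,n}$ (Theorem I.1) |
| $\mu\ge n^2$, with $p\le1/n$ | $2^{\Omega(n)}$ (Theorem I.4) |

*Table I. Query complexity at constant diamond-norm accuracy for depolarizing noise, with $G=\mathrm{poly}(n)$ at least a sufficiently large multiple of $n^2$.*

The result is information-theoretic, and we have not optimized the exponents. As in [1], the learner controls all input and output qubits, and its own operations are exact. It needs no quantum memory between queries. It is adaptive and computationally inefficient, and Theorem I.4 shows that both features are necessary, the second unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

### A. Related work

The closest works are [1] and [5]. From [1] we take the viewpoint of comparing Choi states through their purifications, up to a change of basis on the environment. From [5] we take the combination of covering nets with classical shadows [7]. That paper lists the extension to noisy channels as an open direction.

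Earlier polynomial bounds for circuit learning rely on bounded depth or further structure, such as a known layout or random gates [6, 8, 9]. Work on noisy circuits treats random ensembles [10] or reconstructs shallow channels from local data [11]. We know of no previous subexponential diamond-distance bound covering all weakly noisy circuits. Adaptive choice of the input marginal appears in the low-rank tomography algorithm of Chen and Oufkir [12].

A faulty oracle is usually less useful than a perfect one [13]. The opposite effect is familiar in cryptanalysis, where Biham and Shamir used induced faults to recover keys and unknown DES-like ciphers [14]. Theorem I.1 is a worst-case quantum counterpart, in which the faults are neither chosen nor flagged.

The proof adapts three classical tools: the passage from certificates to query learning [15, 16], the optimal designs of Kiefer and Wolfowitz [17], and the averaging argument for approximate representations [18, 19].

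### B. Our learning scheme and upper bound

For an $n$-qubit state $\sigma$, let $J_\sigma(\Lambda)$ be the result of applying $\Lambda$ to half of the canonical purification of $\sigma$. We call $\sigma$ the *probe*. The maximally mixed probe gives the usual Choi state.

**Theorem I.2 (One probe certifies; informal version of Theorem III.3).** *Every channel $\Gamma$ of small approximate Kraus rank has a probe $\sigma_\Gamma$ with the following property. If a noisy circuit $\Lambda$ satisfies $J_{\sigma_\Gamma}(\Lambda)\approx J_{\sigma_\Gamma}(\Gamma)$, then $\Lambda\approx\Gamma$ in diamond norm.*

The channel $\Gamma$ need not be a circuit, so the learner can take it to be the average of its remaining hypotheses. The precision $\xi$ below is fixed in Eq. (10).

> **Algorithm 1.** Start with a finite $\xi/4$-net $\mathcal V\subset\mathsf C$ in diamond norm, and repeat:
>
> 1. Let $\Gamma$ be the average of the channels in $\mathcal V$.
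> 2. If some probe $\sigma$ has $\mathbb E_{\Phi\in\mathcal V}\|J_\sigma(\Phi)-J_\sigma(\Gamma)\|_2^2\ge\xi^2$, choose it. Otherwise choose $\sigma=\sigma_\Gamma$.
> 3. Measure copies of $J_\sigma(\Lambda)$ in random Clifford bases. For each $\Phi\in\mathcal V$, obtain an estimate $y_\Phi$ of $\operatorname{tr}J_\sigma(\Phi)^2-2\operatorname{tr}[J_\sigma(\Phi)J_\sigma(\Lambda)]$ with error at most $\xi^2/32$.
> 4. Delete every $\Phi$ with $y_\Phi>\min_{\Phi'}y_{\Phi'}+\xi^2/4$.
>
> Stop when a round deletes less than a fraction $\xi^2/4$ of $\mathcal V$, and output any survivor.

*Proof sketch of the upper bound.* Let $U_t$ be the product of the first $t$ ideal gates, and $U=U_G$. A single Pauli fault $P$ after gate $t$ has Kraus operator proportional to $A_t(P)=U\,U_t^\dagger PU_t$. The Pauli algebra at time $t$, and the action of each gate on it, are linear relations among products $A^\dagger A'$ of such operators.

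If $\Lambda$ and $\Gamma$ agree on a probe, each Kraus operator of $\Lambda$ agrees on that probe with a combination of Kraus operators $L_j$ of $\Gamma$. Substitute these combinations into a relation. The defect is a combination of the *known* products $L_i^\dagger L_j$, which lie near a space of small dimension. A suitable probe therefore controls every such defect in operator norm, whichever circuit produced the relation.

Finally, the relations determine the Kraus operators up to a common phase. Propagating them naively loses a constant factor per gate. Averaging over the Pauli group after each gate makes the errors add instead. ∎

### C. Applications: ideal circuits, oracles, and certification

**Ideal circuits.** A noisy circuit is within $2\mu$ of its ideal unitary channel, so Theorem I.1 learns the latter to error $\varepsilon+4\mu$. More is possible under the assumption used in zero-noise extrapolation [20, 21]. Say that the noise is *amplifiable* if the learner may choose $\gamma\in[q,2q]$ and replace the noise $\mathcal N$ of every gate by $\mathrm{id}+\frac\gamma q(\mathcal N-\mathrm{id})$.

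**Corollary I.3.** *With amplifiable noise, $\mathrm{poly}(G,1/p,1/\varepsilon,e^{\mu})\log(2/\delta)$ queries suffice to output, with probability at least $1-\delta$, a unitary circuit $\widehat U$ of at most $G$ gates with $\|\mathrm{Ad}_{\widehat U}-\mathrm{Ad}_U\|_\diamond\le\varepsilon$.*

This is polynomial up to $\mu=O(\log G)$. The learner extrapolates to a small positive noise rate, since at rate zero the problem is exponentially hard.

**Oracles.** Suppose an unknown polynomial-size circuit implements $|x\rangle\mapsto(-1)^{f(x)}|x\rangle$, with noise in the range of the second row of Table I. Distinct channels of this form are at distance 2. Hence polynomially many queries determine the entire truth table of $f$ up to negation. In particular they find a single marked item.

**Certification.** For a known target $\Gamma\in\mathsf C$, add $\Gamma$ to the net, run steps 3 and 4 once with the probe $\sigma_\Gamma$, and accept if $\Gamma$ survives. By the analysis in Section III C, this non-adaptive test distinguishes $\Lambda=\Gamma$ from every $\Lambda\in\mathsf C$ at distance more than $\varepsilon$.

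### D. Lower bounds for noisy-circuit tomography

**Theorem I.4.** *Let $q=15p$, and suppose an algorithm learns $\mathsf C$ to error $\varepsilon=\frac14$ with probability $\frac23$ from $N$ queries. There are absolute constants $C,c_1>0$ such that:*

*(a) If $G\ge Cn^2$, then $N=\Omega(\min\{2^{n/2},\,1/(pn^2)\})$.*

*(b) $N=\Omega(2^{c_1\min\{n,\sqrt\mu,1/p\}})$.*

*(c) For some $G=\Theta(n^3)$ and $q=G^{-2}$, an algorithm that makes all queries in parallel, on any entangled input, needs $N=n^{\Omega(\log n)}$.*

*(d) If the algorithm runs in time $\mathrm{poly}(G)$ whenever $q=G^{-2}$, then $\mathsf{NP}\subseteq\mathsf{BQP}$.*

Consequently, for depolarizing noise with $p\le1/n$ and $Cn^2\le G\le\mathrm{poly}(n)$, quasi-polynomially many queries suffice **if and only if** $2^{-\mathrm{polylog}\,n}\le\mu\le\mathrm{polylog}\,n$. Part (c) contrasts with tomography under a Kraus-rank promise, where parallel queries are always optimal [1, 4].

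*Proof sketch.* Part (a) reduces to search. In (b), the circuit uses its own noise to erase the qubits that would reveal a marked input. In (c) and (d), the channel depends on the order of subcircuits that act only on a small subspace. Outside that subspace, the order shows only in events with $\Omega(\log G)$ faults. ∎

### E. Discussion and open problems

For weakly noisy circuits, the cost of diamond-distance tomography is polynomial in the number of parameters. The known exponential lower bounds do not survive an inverse-polynomial amount of gate noise.

The main remaining gap is at constant $\mu$ without amplification, where our bound is quasi-polynomial. We do not know whether a polynomial bound holds there. It would also be useful to replace $\mu$ by the expected number of faults in one light cone. Some form of access to all qubits is needed: if the device may prepare and discard hidden qubits, the construction for Theorem I.4(b) is hard at arbitrarily weak noise.

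---

# Supplemental Material

## II. Preliminaries and technical tools

### A. Notation and standard facts

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. All constants hidden in $O(\cdot)$ are absolute. The set $\mathcal P$ consists of the identity and the $3n$ single-qubit Paulis, and $b=|\mathcal P|=3n+1$.

Put $|X\rangle\!\rangle=(X\otimes\mathbb 1)\sum_j|jj\rangle$. A channel with Kraus operators $K_\alpha$ then has
$$J_\sigma=\sum_\alpha|K_\alpha\sqrt\sigma\rangle\!\rangle\langle\!\langle K_\alpha\sqrt\sigma| .$$

We use the following facts.

**(F1)** A completely positive map $\sum_\alpha\mathrm{Ad}_{K_\alpha}$ has diamond norm $\|\sum_\alpha K_\alpha^\dagger K_\alpha\|$. If $V=\sum_\alpha|\alpha\rangle\otimes K_\alpha$ and $V'=\sum_\alpha|\alpha\rangle\otimes K'_\alpha$ are contractions, the corresponding maps differ by at most $2\|V-V'\|$ in diamond norm [22].

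**(F2)** For $A,B\ge0$ we have $\|\sqrt A-\sqrt B\|\le\|A-B\|^{1/2}$ [23, Theorem X.1.1].

**(F3)** A random Clifford measurement of a multi-qubit state $\rho$ yields a random matrix $\hat\rho$ with $\mathbb E\hat\rho=\rho$ and $\operatorname{Var}[\operatorname{tr}O\hat\rho]\le3\|O\|_2^2$ for all Hermitian $O$. By median of means, $O(\eta^{-2}\log(2M/\delta))$ copies estimate $M$ observables with $\|O\|_2\le1$ to error $\eta$, with probability at least $1-\delta$ [7].

### B. Approximate Kraus rank

**Definition II.1.** A channel is *$(k,\tau)$-compressible* if it has Kraus operators $L_1,L_2,\dots$ with $\|\sum_{j>k}L_j^\dagger L_j\|\le\tau$.

Let gate $t$ of a noisy circuit apply $g_t$ to the pair $e_t$. Its noise has Kraus operators $E_{t,0}=\sqrt{1-q}\,\mathbb 1$ and $E_{t,1},\dots,E_{t,31}$. Fifteen of the latter equal $\sqrt p\,P$, and sixteen come from $\mathcal M$. They satisfy $\sum_{j\ge1}E_{t,j}^\dagger E_{t,j}=q\mathbb 1$. The circuit has one Kraus operator for each *fault pattern* $\alpha\in\{0,\dots,31\}^G$:

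$$
K_\alpha=E_{G,\alpha_G}g_G\cdots E_{1,\alpha_1}g_1 .\tag{4}
$$

A *fault* is a nonzero entry of $\alpha$. We write the proofs for circuits with exactly $G$ gates; the same bounds hold for fewer. Put $F=(1-q)^G\ge e^{-2\mu}$.

For $\tau\in(0,\frac12)$, let $r(\tau)$ be the least $r$ with $\Pr[\mathrm{Bin}(G,q)>r]\le\tau$, and set $k(\tau)=(32G)^{r(\tau)}$.

**Lemma II.2.** *For every $\Lambda\in\mathsf C$ there is a set $\mathcal A$ of at most $k(\tau)$ patterns with $\|\sum_{\alpha\notin\mathcal A}K_\alpha^\dagger K_\alpha\|\le\tau$. Moreover,*
$$\log k(\tau)=O\big((\mu+\log\tfrac1\tau)\log G\big),\qquad\text{and}\qquad k(\tau)\le\tau^{-6/c}\ \text{ if }\mu\le G^{-c}.$$

*Proof.* Summing $K_\alpha^\dagger K_\alpha$ over the patterns whose faults occupy a given set of $j$ gates gives $q^j(1-q)^{G-j}\mathbb 1$. Take $\mathcal A$ to be the patterns with at most $r(\tau)$ faults. There are at most $(31G+1)^{r(\tau)}$ of them.

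We have $\Pr[\mathrm{Bin}(G,q)>r]\le\mu^{r+1}/(r+1)!$, which gives $r(\tau)\le2e\mu+\log_2(1/\tau)$. If $\mu\le G^{-c}$, it gives $r(\tau)\le\log(1/\tau)/(c\log G)$, and we use $32G\le G^6$. ∎

Compressibility can be checked one probe at a time.

**Lemma II.3.** *If for every $\sigma$ the $k$ largest eigenvalues of $J_\sigma(\Gamma)$ sum to at least $1-\tau$, then $\Gamma$ is $(2k,2\tau)$-compressible.*

*Proof.* Fix a Stinespring isometry of $\Gamma$, and let $\rho_E(\sigma)$ be the state of the environment on input $\sigma$. It is linear in $\sigma$ and has the same nonzero spectrum as $J_\sigma(\Gamma)$. The hypothesis reads
$$\min_\sigma\ \max_{0\le M\le\mathbb 1,\ \operatorname{tr}M\le k}\operatorname{tr}[M\rho_E(\sigma)]\ge1-\tau .$$
By the minimax theorem one $M$ works for all $\sigma$. Its spectral projector $\Pi$ onto $[\frac12,1]$ has rank at most $2k$ and satisfies $\mathbb 1-\Pi\le2(\mathbb 1-M)$. Take the Kraus operators in a basis of the environment that begins with a basis of the range of $\Pi$. ∎

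### C. Matching purifications and choosing probes

**Lemma II.4.** *Let the channels $\Lambda$ and $\Gamma$ have Kraus operators $K_\alpha$ and $L_j$, and suppose $\|J_\sigma(\Lambda)-J_\sigma(\Gamma)\|\le\nu$. There is a contraction $W$ such that the operators $\widetilde K_\alpha=\sum_jW_{j\alpha}L_j$ satisfy*
$$\|(\widetilde K_\alpha-K_\alpha)\sqrt\sigma\|_2^2\le\nu\quad\text{for all }\alpha .$$
*For every set $\mathcal A$, the map $\Gamma-\sum_{\alpha\in\mathcal A}\mathrm{Ad}_{\widetilde K_\alpha}$ is completely positive. In particular $\|\widetilde K_\alpha\|\le1$.*

*Proof.* Let $A$ and $B$ be the matrices with columns $|K_\alpha\sqrt\sigma\rangle\!\rangle$ and $|L_j\sqrt\sigma\rangle\!\rangle$. Their polar decompositions are $A=J_\sigma(\Lambda)^{1/2}Z_A$ and $B=J_\sigma(\Gamma)^{1/2}Z_B$, where $Z_A,Z_B$ are partial isometries and $Z_BZ_B^\dagger$ projects onto the range of $B$. Put $W=Z_B^\dagger Z_A$. Then $BW=J_\sigma(\Gamma)^{1/2}Z_A$, so $\|A-BW\|\le\sqrt\nu$ by (F2). This bounds the norm of every column.

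Let $W_{\mathcal A}$ consist of the columns of $W$ indexed by $\mathcal A$. The map in the statement is $\rho\mapsto\sum_{i,j}(\mathbb 1-W_{\mathcal A}W_{\mathcal A}^\dagger)_{ij}L_i\rho L_j^\dagger$, and its coefficient matrix is positive semidefinite. ∎

The next lemma is a regularized form of the Kiefer–Wolfowitz theorem [17]. What matters is that the dimension $D$ does not multiply $\tau$.

**Lemma II.5.** *Let $\mathcal X$ be a compact set in a finite-dimensional Hilbert space. Suppose every $x\in\mathcal X$ has squared distance at most $\tau>0$ from a subspace $\mathcal S$ of dimension at most $D$. There is a finitely supported distribution $\pi$ on $\mathcal X$ such that, for all vectors $m$,*
$$\max_{x\in\mathcal X}|\langle m,x\rangle|^2\le2D\,\mathbb E_{x\sim\pi}|\langle m,x\rangle|^2+2\tau\|m\|^2 .$$

*Proof.* Put $\theta=\tau/D$. Let $\Sigma=\mathbb E_\pi\,xx^\dagger$ maximize $\log\det(\theta+\Sigma)$ over the convex hull of $\{xx^\dagger:x\in\mathcal X\}$. The derivative in the direction $xx^\dagger-\Sigma$ is nonpositive, so
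$$x^\dagger(\theta+\Sigma)^{-1}x\le\operatorname{tr}[\Sigma(\theta+\Sigma)^{-1}]\le D+\tau/\theta=2D .$$
In the second step we bounded $\Sigma(\theta+\Sigma)^{-1}$ by $\mathbb 1$ for the trace over $\mathcal S$, and by $\Sigma/\theta$ for the trace over $\mathcal S^\perp$. Cauchy–Schwarz gives $|\langle m,x\rangle|^2\le2D\,m^\dagger(\theta+\Sigma)m$. ∎

## III. An algorithm for learning noisy circuits in diamond norm

### A. One probe tests all quadratic identities

A *quadratic identity of weight $w$* for operators $K_\alpha$ is an equation

$$
z_0\mathbb 1+\sum_{l\ge1}z_l\;Q_lK_{\alpha_l}^\dagger Q_l'K_{\beta_l}Q_l''=0,\tag{5}
$$

with $Q_l,Q'_l,Q''_l\in\mathcal P$ and $\sum_{l\ge0}|z_l|\le w$. Its *defect* at operators $\widetilde K_\alpha$ is the operator norm of the left side after each $K$ is replaced by $\widetilde K$.

**Proposition III.1.** *Let $\Gamma$ be a $(k,\tau)$-compressible $n$-qubit channel, with $\tau>0$. There is a probe $\sigma=\sigma_\Gamma$ with the following property. Let $\Lambda$ be any channel, with Kraus operators $K_\alpha$, such that*
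$$\|J_\sigma(\Lambda)-J_\sigma(\Gamma)\|\le\nu:=\frac{\tau}{bk^2}.$$
*Then every quadratic identity of weight $w$ for the $K_\alpha$ has defect at most $6w\sqrt{b^3\tau}$ at the operators $\widetilde K_\alpha$ of Lemma II.4.*

*Proof.* Let $L_j$ be as in Definition II.1. For unit vectors $\phi,\psi$, let $x(\phi,\psi)$ be the vector with coordinates
$$\langle\phi|\psi\rangle\qquad\text{and}\qquad\langle\phi|QL_i^\dagger Q'L_jQ''|\psi\rangle\quad(Q,Q',Q''\in\mathcal P,\ \text{all }i,j).$$
A coordinate of the second kind has modulus at most $\|L_iQ\phi\|\,\|L_jQ''\psi\|$. Hence those with $\max\{i,j\}>k$ have total squared modulus at most $2b^3\tau$. There are at most $1+b^3k^2\le2b^3k^2$ other coordinates. Apply Lemma II.5 with these two parameters, regard $\pi$ as a distribution on pairs $(\phi,\psi)$, and define
$$\sigma=\frac1{2b}\sum_{Q\in\mathcal P}Q\;\mathbb E_\pi\big[|\phi\rangle\langle\phi|+|\psi\rangle\langle\psi|\big]\;Q .$$
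This state does not depend on $\Lambda$.

Put $\Delta_\alpha=\widetilde K_\alpha-K_\alpha$. By Lemma II.4, both $\mathbb E_\pi\|\Delta_\alpha Q\phi\|^2$ and $\mathbb E_\pi\|\Delta_\alpha Q\psi\|^2$ are at most $2b\nu$ for every $Q\in\mathcal P$.

Let $Y$ be the left side of (5) evaluated at $\widetilde K$. Subtract (5), and use that all $K_\alpha$ and $\widetilde K_\alpha$ are contractions:
$$|\langle\phi|Y|\psi\rangle|\le\sum_{l\ge1}|z_l|\big(\|\Delta_{\alpha_l}Q_l\phi\|+\|\Delta_{\beta_l}Q_l''\psi\|\big).$$
The triangle inequality in $L^2(\pi)$ gives $\mathbb E_\pi|\langle\phi|Y|\psi\rangle|^2\le8b\nu w^2$.

Expanding $\widetilde K_\alpha=\sum_jW_{j\alpha}L_j$ shows that $\langle\phi|Y|\psi\rangle=\langle m,x(\phi,\psi)\rangle$ for a vector $m$ independent of $\phi,\psi$. The columns of $W$ have norm at most one, so $\|m\|\le w$. Lemma II.5 now yields
$$\|Y\|^2\le4b^3k^2\cdot8b\nu w^2+4b^3\tau w^2=36\,b^3\tau w^2 .\qquad∎$$

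### B. Rigidity of noisy circuits

This is the only step that uses the noise floor $p$.

**Proposition III.2.** *Let $K_\alpha$ be the Kraus operators (4) of a circuit in $\mathsf C$. Let $\widetilde K_\alpha$ be contractions on the same space, at which every quadratic identity of weight $5/(pF)$ has defect at most $\eta$. Then there is a phase $\vartheta$ such that*
$$\|e^{-i\vartheta}\widetilde K_\alpha-K_\alpha\|=O(G^2n^3\eta)\quad\text{for all }\alpha .$$

*Proof.* We may assume that $Gn^3\eta$ is below a small absolute constant, since otherwise the claim is trivial. Error terms $O(\cdot)$ refer to the operator norm.

**Step 1: the identities.** Put $U_t=g_t\cdots g_1$, $U=U_G$, and
$$H_t(X)=U_t^\dagger XU_t,\qquad A_t(X)=UH_t(X).$$
Call $(t,P)$ *admissible* if $P\in\mathcal P$ and $0\le t\le G$, or if $t\ge1$ and $P$ is a Pauli supported on $e_t$. For an admissible pair there are two cases.

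- If none of the first $t$ gates touches the support of $P$, then $A_t(P)=F^{-1/2}K_0P$, where $0$ is the fault-free pattern. This case includes $P=\mathbb 1$.
- Otherwise let $s\le t$ be the last gate that touches it. Then $A_t(P)=\sqrt{(1-q)/(pF)}\,K_\alpha$, where $\alpha$ has the single fault $\sqrt p\,P$ at gate $s$.

Both coefficients are at most $(pF)^{-1/2}$. Define $\widetilde A_t(P)$ by the same formulas with $\widetilde K$ in place of $K$. Put $\widetilde U=F^{-1/2}\widetilde K_0=\widetilde A_t(\mathbb 1)$ and $\widetilde H_t(P)=\widetilde U^\dagger\widetilde A_t(P)$.

Below, $Q,Q',Q''\in\mathcal P$, and the identity may be assigned to any qubit. Since $A_t(Q)^\dagger A_t(Q')=H_t(QQ')$, the following hold, and each is a quadratic identity of weight at most $5/(pF)$.

1. $A_t(P)^\dagger A_t(P)=\mathbb 1$ for admissible $(t,P)$.
2. $A_t(Q)^\dagger A_t(Q')=A_t(Q')^\dagger A_t(Q)$ for $Q,Q'$ on different qubits.
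3. $A_t(Q)^\dagger A_t(Q')=\omega\,U^\dagger A_t(Q'')$ for $Q,Q'$ on the same qubit, where $QQ'=\omega Q''$.
4. $U^\dagger A_t(P)=\sum a_{QQ'}A_{t-1}(Q)^\dagger A_{t-1}(Q')$ for a Pauli $P$ on $e_t$. Here $g_t^\dagger Pg_t=\sum a_{QQ'}QQ'$ is the expansion in the 16 Paulis on $e_t$, so $\sum|a_{QQ'}|\le4$.
5. $U^\dagger QU=U^\dagger A_G(Q)$.

By identity 1, $\|\widetilde H_t(P)\|\le1+\eta$ and $\widetilde H_t(\mathbb 1)=\mathbb 1+O(\eta)$. Because $\widetilde U$ is a square matrix, we also have $\|\widetilde U\widetilde U^\dagger-\mathbb 1\|=\|\widetilde U^\dagger\widetilde U-\mathbb 1\|\le\eta$. Identity 2 with $Q'=\mathbb 1$ makes $\widetilde H_t(Q)$ Hermitian up to $\eta$. Therefore
$$\widetilde H_t(Q)\widetilde H_t(Q')=\widetilde A_t(Q)^\dagger\widetilde A_t(Q')+O(\eta).$$
So identities 2 and 3 say that, for each $t$, the operators $\widetilde H_t(Q)$ commute across qubits and multiply like Paulis on each qubit, up to $O(\eta)$. Identity 4 becomes

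$$
\widetilde H_t(P)=\sum a_{QQ'}\widetilde H_{t-1}(Q)\widetilde H_{t-1}(Q')+O(\eta).\tag{6}
$$

**Step 2: errors add along the circuit.** For a Pauli string $S=S_1\cdots S_n$, put $\widetilde H_t[S]=\widetilde H_t(S_1)\cdots\widetilde H_t(S_n)$. This product and its partial products have norm at most $(1+\eta)^n\le2$. For an operator $Y$ define
$$T_t(Y)=4^{-n}\sum_SH_t(S)\,Y\,\widetilde H_t[S],\qquad d_t(Y)=\max_{Q\in\mathcal P}\|H_t(Q)Y-Y\widetilde H_t(Q)\| .$$
We claim that

$$
\begin{aligned}
d_t(T_t(Y))&=O(n\eta\|Y\|),\\
\|T_t(Y)-Y\|&\le2n\,d_t(Y),\\
d_t(Y)&=O\big(d_{t-1}(Y)+\eta\|Y\|\big).
\end{aligned}\tag{7}
$$

For the first bound, fix $Q$ and write $SQ=\omega S'$. At most $n$ commutations and one multiplication give $\widetilde H_t[S]\widetilde H_t(Q)=\omega\widetilde H_t[S']+O(n\eta)$. Also $\omega S=QS'$, and $S\mapsto S'$ is a bijection. Hence $T_t(Y)\widetilde H_t(Q)=H_t(Q)T_t(Y)+O(n\eta\|Y\|)$.

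For the second, move the $n$ factors of $\widetilde H_t[S]$ through $Y$ one at a time. This gives $\|Y\widetilde H_t[S]-H_t(S)Y\|\le2n\,d_t(Y)$. Then use $H_t(S)^2=\mathbb 1$.

For the third, if $Q$ acts trivially on $e_t$, neither $H_t(Q)$ nor $\widetilde H_t(Q)$ changes from time $t-1$ to $t$. Otherwise apply (6) and its exact counterpart for $H_t$.

Now set $Y_0=\mathbb 1$ and $Y_t=T_t(Y_{t-1})$. Since $\widetilde H_0(Q)=\widetilde U^\dagger\widetilde UQ$, we have $d_0(Y_0)\le\eta$. Suppose $\|Y_s\|\le2$ for all $s<t$. The first bound in (7) gives $d_s(Y_s)=O(n\eta)$ for $s\le t$, *with a constant independent of $s$*. The other two then give $\|Y_s-Y_{s-1}\|=O(n^2\eta)$ for $s\le t$. Thus $\|Y_t-\mathbb 1\|=O(Gn^2\eta)\le1$, which closes the induction. It follows that

$$
\|\widetilde H_t(Q)-H_t(Q)\|\le d_t(Y_t)+3\|Y_t-\mathbb 1\|=O(Gn^2\eta).\tag{8}
$$

One more use of (6) extends the bound $O(Gn^2\eta)$ to all admissible pairs.

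**Step 3: the fault-free operator.** Identity 5 and (8) give $\widetilde U^\dagger Q\widetilde U=U^\dagger QU+O(Gn^2\eta)$. Multiply by $\widetilde U$ on the left and $U^\dagger$ on the right. This shows that $R=\widetilde UU^\dagger$ commutes with every $Q\in\mathcal P$ up to $O(Gn^2\eta)$, and so with every Pauli string up to $O(Gn^3\eta)$.

Hence $R$ is within $O(Gn^3\eta)$ of the scalar $4^{-n}\sum_SSRS$. Since $\|R\|=1+O(\eta)$, we get $\widetilde U=e^{i\vartheta}U+O(Gn^3\eta)$ for some $\vartheta$.

Multiply every $\widetilde K_\alpha$ by $e^{-i\vartheta}$. This changes no defect and no $\widetilde H_t(P)$. From $\widetilde A_t(P)=\widetilde U\widetilde H_t(P)+O(\eta)$ we obtain a number $\kappa=O(Gn^3\eta)$ such that
$$\|\widetilde A_t(P)-A_t(P)\|\le\kappa\quad\text{for all admissible }(t,P).$$
In particular $\|\widetilde K_0-K_0\|\le\|\widetilde U-U\|\le\kappa$.

**Step 4: all fault patterns.** Let the last fault of $\alpha\ne0$ be at gate $t$, and let $\alpha'$ be $\alpha$ with that fault removed. The operator $B=E_{t,\alpha_t}/\sqrt{1-q}$ is a contraction because $q\le\frac12$. Expand it as $B=\sum_Pa_PP$ on $e_t$, with $\sum|a_P|\le4$. From (4),
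$$U^\dagger K_\alpha=H_t(B)U^\dagger K_{\alpha'}=\sum_Pa_PA_t(P)^\dagger K_{\alpha'} .$$
The equality of the outer terms is a quadratic identity of weight at most $5/(pF)$. Evaluate it at $\widetilde K$, then replace $\widetilde U$ by $U$ and $\widetilde A_t(P)$ by $A_t(P)$:
$$\|U^\dagger\widetilde K_\alpha-H_t(B)U^\dagger\widetilde K_{\alpha'}\|\le\eta+5\kappa .$$
Subtracting the exact identity gives
$$\|\widetilde K_\alpha-K_\alpha\|\le\|\widetilde K_{\alpha'}-K_{\alpha'}\|+\eta+5\kappa .$$
A pattern has at most $G$ faults, so induction on their number finishes the proof. ∎

### C. Main theorem: diamond-norm guarantees

For a sufficiently small absolute constant $c_0$, define

$$
\tau_*=\frac{c_0\,(\varepsilon pF)^2}{G^{13}\,k(\varepsilon/8)} .\tag{9}
$$

**Theorem III.3 (One probe certifies).** *Let $\Gamma$ be any $(k,\tau_*)$-compressible $n$-qubit channel, and let $\sigma=\sigma_\Gamma$ be the probe of Proposition III.1. For every $\Lambda\in\mathsf C$,*
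$$\|J_\sigma(\Lambda)-J_\sigma(\Gamma)\|\le\frac{\tau_*}{bk^2}\quad\Longrightarrow\quad\|\Lambda-\Gamma\|_\diamond\le\frac\varepsilon2 .$$

*Proof.* By Proposition III.1, the operators $\widetilde K_\alpha$ satisfy the hypothesis of Proposition III.2 with $\eta=30\sqrt{b^3\tau_*}/(pF)$. Remove the common phase. Since $n\le G$ and $b\le4G$,
$$\|\widetilde K_\alpha-K_\alpha\|=O\big(G^{13/2}\sqrt{\tau_*}/(pF)\big).$$

Take $\mathcal A$ from Lemma II.2 with $\tau=\varepsilon/8$. Put $V=\sum_{\alpha\in\mathcal A}|\alpha\rangle\otimes K_\alpha$, define $\widetilde V$ likewise, and let $\Lambda_{\mathcal A}$ and $\Gamma_{\mathcal A}$ be the corresponding maps. Both $V$ and $\widetilde V$ are contractions. For small $c_0$,
$$\|V-\widetilde V\|\le\sqrt{k(\varepsilon/8)}\,\max_\alpha\|\widetilde K_\alpha-K_\alpha\|\le\varepsilon/16 .$$

By (F1), $\|\Lambda-\Lambda_{\mathcal A}\|_\diamond=\|\mathbb 1-V^\dagger V\|\le\varepsilon/8$ and $\|\Lambda_{\mathcal A}-\Gamma_{\mathcal A}\|_\diamond\le\varepsilon/8$. The map $\Gamma-\Gamma_{\mathcal A}$ is completely positive by Lemma II.4, so
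$$\|\Gamma-\Gamma_{\mathcal A}\|_\diamond=\|\mathbb 1-\widetilde V^\dagger\widetilde V\|\le\varepsilon/8+2\|V-\widetilde V\|\le\varepsilon/4 .$$
The three bounds sum to $\varepsilon/2$. ∎

*Proof of Theorem I.1.* Run Algorithm 1 with

$$
k_0=k(\tau_*/4),\qquad\xi=\frac{\tau_*}{8bk_0^2}.\tag{10}
$$

To build the net, list the number of gates and their locations, and discretize each $g_t$ and each $\mathcal M$ to precision $\Theta(\xi/G)$. These range over bounded sets of constant dimension, so the size $M$ of the net satisfies $\log M=O(G\log(G/\xi))$.

*The probe is well defined.* Suppose that in step 2 no probe has variance at least $\xi^2$. Then for every $\sigma$ some $\Phi\in\mathcal V$ has $\|J_\sigma(\Phi)-J_\sigma(\Gamma)\|<\xi$. By Lemma II.2, the $k_0$ largest eigenvalues of $J_\sigma(\Phi)$ sum to at least $1-\tau_*/4$. Those of $J_\sigma(\Gamma)$ therefore sum to at least $1-\tau_*/4-k_0\xi\ge1-\tau_*/2$. By Lemma II.3, $\Gamma$ is $(2k_0,\tau_*)$-compressible. Theorem III.3 applies to it, with threshold $\tau_*/(4bk_0^2)=2\xi$.

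*Correctness.* Assume all estimates have the stated accuracy. In a given round put $x_\Phi=\|J_\sigma(\Phi)-J_\sigma(\Lambda)\|_2^2\in[0,2]$. Then $y_\Phi$ equals $x_\Phi$ up to an error $\xi^2/32$ and a shift independent of $\Phi$.

A net point $\Phi_*$ nearest to $\Lambda$ has $x_{\Phi_*}\le\xi^2/16$ for every probe. Hence $y_{\Phi_*}\le\min y+\xi^2/8$, and $\Phi_*$ is never deleted. Every survivor of a round satisfies
$$x_\Phi\le x_{\Phi_*}+\xi^2/4+\xi^2/16<\xi^2/2 .$$

In the last round less than a fraction $\xi^2/4$ is deleted. Averaging over $\mathcal V$ as it was at the start of that round,
$$\mathbb E_\Phi\|J_\sigma(\Phi)-J_\sigma(\Gamma)\|_2^2+\|J_\sigma(\Gamma)-J_\sigma(\Lambda)\|_2^2=\mathbb E_\Phi\,x_\Phi<\frac{\xi^2}2+2\cdot\frac{\xi^2}4=\xi^2 .$$
The first term is below $\xi^2$, so the probe was $\sigma_\Gamma$. The second shows that $J_\sigma(\Lambda)$ is within $\xi$ of $J_\sigma(\Gamma)$. Thus $J_\sigma(\widehat\Lambda)$ is within $2\xi$ of $J_\sigma(\Gamma)$ for any survivor $\widehat\Lambda$. By Theorem III.3, both $\Lambda$ and $\widehat\Lambda$ are within $\varepsilon/2$ of $\Gamma$ in diamond norm.

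*Query count.* There are at most $1+4\xi^{-2}\ln M$ rounds. By (F3) and a union bound, all estimates are accurate with probability at least $1-\delta$ using
$$N=O\Big(\xi^{-6}\log M\,\log\frac M{\xi\delta}\Big)\le(1/\xi)^{O(1)}\log\frac2\delta$$
queries.

If $\mu\le G^{-c}$, then $F\ge e^{-2}$. Lemma II.2 gives $1/\tau_*\le(G/p\varepsilon)^{O(1/c)}$, and then $k_0\le(G/p\varepsilon)^{O(1/c^2)}$. This proves (2).

In general, Lemma II.2 gives $\log(1/\tau_*)=O((\mu+\log\frac1{p\varepsilon})\log G)$. A second application bounds $\log k_0$ at the cost of one more factor $O(\log G)$. This proves (3). ∎

### D. Application: amplifiable noise

*Proof of Corollary I.3.* Let $\Lambda_\gamma$ be the circuit at noise strength $\gamma$, and put $\gamma_0=\min\{q,\varepsilon/(8G^2)\}$. Then $\Lambda_{\gamma_0}\in\mathsf C(n,G,p\gamma_0/q,\gamma_0)$, and (2) holds for this class with $c=1$. Every member of the class is within $2\gamma_0G\le\varepsilon/4$ of its ideal circuit, so it suffices to learn $\Lambda_{\gamma_0}$ to error $\varepsilon/2$.

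Algorithm 1 uses that channel only to estimate $f(\gamma_0)$ to error $\xi^2/64$, for functions $f(\gamma)=\operatorname{tr}[OJ_\sigma(\Lambda_\gamma)]$ with $\|O\|_2\le1$. Here $1/\xi=\mathrm{poly}(G,1/p,1/\varepsilon)$. We obtain these estimates by extrapolation.

Since $\|\mathcal N-\mathrm{id}\|_\diamond\le2q$, the coefficient of $\gamma^j$ in $f$ has modulus at most $(2G)^j/j!$. On $[0,2q]$, truncating $f$ at degree $r$ therefore costs at most
$$\sum_{j>r}\frac{(4\mu)^j}{j!}\le22^{-r}e^{88\mu}.$$
Take the nodes $\gamma^{(i)}=q(1+i/r)$ for $0\le i\le r$, and let $\ell_i$ be the Lagrange weights for evaluation at $\gamma_0$. They satisfy
$$\sum_i|\ell_i|\le\sum_i\frac{(2r)^r}{i!\,(r-i)!}=\frac{(4r)^r}{r!}\le11^r .$$

Take one classical shadow $\hat\rho_i$ at each node and form $\sum_i\ell_i\operatorname{tr}[O\hat\rho_i]$. This estimates $f(\gamma_0)$ with bias at most $2^{1-r}e^{88\mu}$ and variance at most $3\cdot11^{2r}$. Some $r=O(\mu+\log(1/\xi))$ makes the bias at most $\xi^2/128$. Median of means then reaches the required accuracy with an overhead $\mathrm{poly}(e^\mu,1/\xi)$. ∎

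## IV. Lower bounds for noisy-circuit tomography

We prove Theorem I.4. Throughout, $q=15p$, so each gate is followed by a random Pauli, which is nontrivial with probability $q$. A circuit of $G_0$ gates is then within $2qG_0$ of its ideal channel. At least one query is always needed, so in (a) and (b) we may assume that the minimum exceeds a large constant.

### A. Very weak noise

Each reflection $\mathbb 1-2|s\rangle\langle s|$ has a circuit of $G_0=O(n^2)$ two-qubit gates without ancillas [24]. The corresponding channels are pairwise at distance 2. We may assume $qG_0\le\frac14$, so their noisy versions are pairwise at distance at least 1, and the learner identifies $s$.

If $N\le1/(6qG_0)$, replacing the noisy queries by ideal ones lowers the success probability by at most $\frac16$. The search lower bound [25] then gives $N=\Omega(2^{n/2})$. This proves (a).

### B. Strong noise

Let $m=\Theta(\min\{n,\sqrt\mu,1/p\})$ be even, with a small enough constant that $2m+1\le n$ and $mq\le1/100$. We use qubits $x_1,\dots,x_m$, $z_1,\dots,z_m$ and $y$.

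Applying $\lceil m/p\rceil$ noisy identity gates to a pair *erases* it, that is, replaces it by the maximally mixed state, up to diamond-norm error $2e^{-16m}$. For $s\in\{0,1\}^m$, let $\Lambda_s$ be the following circuit.

1. Erase the register $z$.
2. For each $i$, run *block $i$*: apply $X^{s_i}$ to $x_i$, and then the phase $(-1)^{x_iz_iy}$.
3. Erase the registers $x$ and $z$.

The phase equals $\mathrm i^{\,y(x_i-(x_i\oplus z_i)+z_i)}$. So a block consists of three controlled-phase gates and two CNOTs from $x_i$ to $z_i$, with $X^{s_i}$ absorbed into the first gate. All five gates commute with $Z_y$. The circuit has $O(m^2/p)\le G$ gates. Let $\Theta_s$ be the same channel with perfect erasures, so that $\|\Lambda_s-\Theta_s\|_\diamond\le4^{-m}$.

On input $x=s$ and $y=|+\rangle$, the channel $\Theta_s$ returns $y=|+\rangle$ with probability at least $1-5mq$. For $s'\ne s$, the channel $\Theta_{s'}$ does so with probability at most $\frac12+5mq$. Hence
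$$\|\Lambda_s-\Lambda_{s'}\|_\diamond\ge1-20mq-2\cdot4^{-m}>\tfrac12,$$
and the learner identifies $s$.

Consider one query to $\Theta_s$, and condition on the faults in stage 2, whose distribution does not depend on $s$. Let $I$ be the set of fault-free blocks. For $i\in I$, the qubit $x_i$ serves only as a control before it is erased, so we may measure it at the start of the query.

Suppose the outcome differs from $s_i$ for some $i\in I$. Then block $i$ applies $Z_y^{z_i}$, with a uniform bit $z_i$ that is used nowhere else. This dephases $y$. Since $Z_y$ commutes up to sign with all gates and faults, we may measure $y$ at the start as well. The query then outputs this bit, flipped according to the faults, together with maximally mixed $x$ and $z$. This operation does not depend on $s$.

We can therefore couple the learner's run to a run that always performs this operation and is independent of $s$. The two agree until some query has $x_i=s_i$ for all $i\in I$. For uniform $s$, in the independent run, each query does so with probability
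$$\mathbb E\,2^{-|I|}\le\Big(\frac{1+5q}2\Big)^m\le0.6^m .$$
Thus $\frac23\le2^{-m}+N(0.6^m+4^{-m})$, which proves (b).

### C. Parallel queries and running time

We use Thue–Morse words, which are known to be indistinguishable by their short subsequences [26].

Let $h_0\in SU(2)$ permute $X,Y,Z$ cyclically by conjugation, and put $h_1=h_0\cdot\mathrm iX$. Let $\Pi\ne0$ be a projector on the first $n-1$ qubits, and suppose that for $a\in\{0,1\}$ the unitary
$$C_a=\Pi\otimes h_a+(\mathbb 1-\Pi)\otimes\mathbb 1$$
has a circuit of at most $G_0$ gates. Its noisy version equals $\mathrm{Ad}_{C_a}\circ\mathcal E_a$, where $\mathcal E_a$ is a mixture of unitary channels with $\|\mathcal E_a-\mathrm{id}\|_\diamond\le2qG_0$.

For a binary word $w$, let $\Lambda_w$ be the corresponding composition of these noisy blocks. Let $\mathcal E_w$ be the same composition with the factors $\mathrm{Ad}_{C_a}$ omitted. Define
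$$u_0=0,\qquad v_0=1,\qquad u_{j+1}=u_jv_j,\qquad v_{j+1}=v_ju_j .$$
Put $u=u_\ell$, $v=v_\ell$, $L=2^\ell$ and $G=LG_0$.

**Lemma IV.1.** *$\|\Lambda_u-\Lambda_v\|_\diamond\ge2-4\mu$ and $\|\mathcal E_u-\mathcal E_v\|_\diamond\le2(4\mu)^\ell$.*

*Proof.* Let $h(w)$ be the product of the $h_a$ along $w$, and work modulo phases. We show by induction that $h=h(u_j)$ permutes $X,Y,Z$ by a 3-cycle, and that $h(v_j)=hP$ for a Pauli $P\neq\mathbb 1$. This holds for $j=0$. Next, $h(u_{j+1})=h^2P$ again acts by a 3-cycle, and $h(v_{j+1})=h^2(h^{-1}Ph)$. The two differ by a nontrivial Pauli because $h^{-1}Ph\ne P$.

On the range of $\Pi$, the two ideal circuits thus differ by a nontrivial Pauli on the last qubit. They are at distance 2, which gives the first claim.

For the second, note that
$$\mathcal E_{u_{j+1}}-\mathcal E_{v_{j+1}}=[\,\mathcal E_{u_j}-\mathrm{id},\ \mathcal E_{v_j}-\mathcal E_{u_j}\,],\qquad\|\mathcal E_{u_j}-\mathrm{id}\|_\diamond\le2\mu .$$
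Each step therefore multiplies the distance by at most $4\mu$. ∎

Take $q=G^{-2}$, so that $\mu=1/G$. By the lemma, the learner distinguishes $\Lambda_u$ from $\Lambda_v$, and its two final states are at least $\frac23$ apart in trace norm. We also use the following bound. If a state $\rho$ has weight $\lambda$ on the range of $\Pi$, then $C_a$ moves a purification of $\rho$ by at most $2\sqrt\lambda$, so

$$
\|\mathrm{Ad}_{C_a}(\rho)-\rho\|_1\le4\sqrt\lambda .\tag{11}
$$

*Proof of (c).* Let $\Pi=|0\cdots0\rangle\langle0\cdots0|$, so that we can take $G_0=\Theta(n^2)$ [24], and choose $n/2<L\le n$. Conjugate the whole circuit by a uniformly random Pauli string $S$. This can be done gate by gate and preserves depolarizing noise, so the result is in $\mathsf C$.

Consider a parallel learner. Pass from $\mathcal E_w$ to $\Lambda_w$ by restoring the $NL$ factors $\mathrm{Ad}_{C_a}$ one at a time, from last to first within each query. The state on which a restored factor acts arises from a fixed input marginal by $\mathrm{Ad}_S$, followed by unital channels independent of $S$. Its average over $S$ is maximally mixed, so $\mathbb E_S\lambda=2^{-(n-1)}$. By (11), Jensen's inequality and Lemma IV.1,
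$$\frac23\le8NL\,2^{-(n-1)/2}+2N(4/G)^\ell .$$
Since $\ell\ge\log_2n-1$, this gives $N=n^{\Omega(\log n)}$. ∎

*Proof of (d).* Let $f$ be a satisfiable 3-CNF, written as a formula of logarithmic depth over $\mathbb F_2$. Ben-Or and Cleve [27] give a polynomial-size reversible circuit on the input $x$ and three further bits that adds $f(x)R_2$ to $R_1$ and restores $R_2,R_3$, for all initial values. Running it twice, and flipping $R_2$ after each run, applies $X^{f(x)}$ to $R_1$.

Write $h_a=D_1XD_2XD_3$ with single-qubit unitaries satisfying $D_1D_2D_3=\mathbb 1$ [24]. This gives circuits for $C_0$ and $C_1$, with $R_1$ as the last qubit and $\Pi$ the projector onto $f(x)=1$. Let $G_0\ge n$ be a polynomial bound on their size, and choose $G_0\le L<2G_0$.

For a polynomial-time learner, $N(4/G)^\ell=o(1)$. So for some $w\in\{u,v\}$, its final states on $\Lambda_w$ and on $\mathcal E_w$ are at least $\frac14$ apart. Let $\lambda_i$ be the weight on $\Pi$ after the $i$-th of the $NL$ blocks in the run on $\Lambda_w$. The factor $C_a$ does not change this weight. Removing the factors from last to first and using (11) gives $4\sum_i\sqrt{\lambda_i}\ge\frac14$. The average of the $\lambda_i$ is therefore at least $(16NL)^{-2}$.

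Now choose $w\in\{u,v\}$ at random, simulate the learner on $\Lambda_w$, stop after a random block, and measure $x$. This runs in polynomial time and finds a satisfying assignment with inverse-polynomial probability. Hence $\mathsf{NP}\subseteq\mathsf{BQP}$. ∎
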